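\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,booktabs,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{One Channel Trace Suffices: Online Scheduling and Resource Allocation for Federated Edge Learning with Any Number of Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) at the wireless edge spends the batteries of many devices on rounds whose cost depends on channels not yet observed. Existing guarantees for online control hold only in the long run, or require budgets that are large compared with the cost of one round. In this paper, we ask how much is lost by not knowing the future when the horizon is finite and every budget is hard. We give an online policy that sees one past channel trace and never exceeds $1+\varepsilon$ times any budget. In expectation, it cancels at most $O(\varepsilon^{-2}\ln(2/\varepsilon))$ times as many rounds as a clairvoyant controller. This factor does not depend on the number of devices, the cohort size, the horizon or the budgets. The channels must be independent across rounds, but their laws may be unknown, time-varying, heavy-tailed and correlated across devices. The method also gives a constant competitive ratio for the exact straggler latency under joint frequency and power control. For identically distributed channels, no extra energy is needed if the clairvoyant has to last slightly longer, and we determine the best ratio up to logarithmic factors. Finally, we prove that neither the slack nor the trace can be removed.
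\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{attery-powered} devices can train a shared model by federated learning (FL) while keeping their data~\cite{mcmahan}. In each round, a server samples a cohort of devices and waits until the slowest one has computed and uploaded its update. The energy needed to finish on time depends on the wireless channel. The server must therefore decide what to spend now without knowing what later rounds will cost.

Three features make this decision difficult. First, budgets are hard and may be small: a device may afford only a few rounds, and one deep fade can consume its whole allowance. Second, every device has its own budget, and there may be far more devices than rounds. Third, synchronization ties the budgets together, because a round can be held only if every member of the cohort can pay for it.

Gao et al.~\cite{gao} control sampling probabilities, CPU frequencies and transmission powers through virtual energy queues. Their guarantee concerns an infinite horizon and energy spent on average. It replaces the latency of the slowest device by a mean latency. Its constant is a sum over all devices of squared worst-case energies, and is infinite under untruncated Rayleigh fading. The underlying question is thus left open: in an actual run on actual batteries, how much worse than a clairvoyant controller must an online controller be?

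In this paper, we show that the loss is a constant factor, whatever the size of the network, once the server has one past record of the channels. Our Trace Reservation Algorithm (TRA) solves the problem offline on that record and stores the solution as reservations in a few \emph{virtual batteries}. It executes a live round if that round can replace its own reservation. Nothing is estimated, and the analysis takes no union bound over devices.

Our main contributions are the following.
\begin{itemize}
\item We prove that TRA stays within $1+\varepsilon$ times every budget on every sample path, and that its expected number of cancelled rounds is at most $O(\varepsilon^{-2}\ln(2/\varepsilon))$ times the clairvoyant's (Theorem~\ref{th:main}). With three times the budgets, the ratio is below $6$. The result holds for any online packing problem with independent requests.
\item We show that cancellations add a proportional term to the non-convex convergence bound (Theorem~\ref{th:conv}). We also bound the exact training latency against a clairvoyant that chooses every frequency and power freely (Theorem~\ref{th:latency}).
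\item For i.i.d.\ channels, we meet the budgets exactly and obtain the ratio $O(\varepsilon^{-1}\ln(2/\varepsilon))$ against a clairvoyant whose horizon is longer by a factor $1/(1-\varepsilon)$ (Theorem~\ref{th:iid}). This is optimal up to logarithmic factors, even among policies that know the channel law (Theorem~\ref{th:slack}).
\item We prove that no policy without a trace has such a guarantee, even for i.i.d.\ channels and any constant multiple of the energy (Theorem~\ref{th:trace}).
\end{itemize}

\section{Related works}
Resource-aware client selection is often treated by Lyapunov optimization~\cite{neely}. Xu and Wang~\cite{xu} select clients under long-term energy constraints. Perazzone et al.~\cite{perazzone} adapt sampling and power to the channel, and Gao et al.~\cite{gao} add the control of CPU frequency. Luo et al.~\cite{luo} optimize a fixed sampling distribution for wall-clock time. These works give no competitive ratio under hard budgets that is uniform in the size of the network.

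Hard budgets are studied in online packing. There, a $1-\varepsilon$ fraction of the optimal value is attainable when each of the $N$ budgets covers $\Omega(\varepsilon^{-2}\ln N)$ maximal requests~\cite{ad,krtv}, and this condition is necessary~\cite{awy}. Kesselheim et al.~\cite{krtv} replace $N$ by the number of resources used by one request. Ghuge et al.~\cite{ghuge} treat non-identical laws with a single sample, again for large budgets; see also~\cite{faw,feng}. For arbitrary downward-closed constraints, Rubinstein~\cite{rubinstein} accepts an $\Omega(1/\ln T)$ fraction of the optimal number of requests, which is nearly tight (see~\cite{rs}). However, learning needs almost all rounds to be executed, so the relevant quantity is the number of \emph{rejections}. This objective was introduced by Blum et al.~\cite{blum}. For adversarial requests, Alon et al.~\cite{alon} obtain a ratio that is logarithmic in both the number of resources and their capacity. They revoke earlier acceptances, which is impossible once energy has been spent.

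Several earlier ideas are close to our method. Rubinstein~\cite{rubinstein} and Rubinstein and Singla~\cite{rs} test each arrival against the accepted set together with a sample. Ayyadevara et al.~\cite{proxy} replace proxy items by real ones in bin packing. Closest is the simulate-then-replace scheme of Aminian et al.~\cite{aminian}, which keeps a feasible set with a real and an imaginary part. That scheme starts from a stationary distribution built from known probabilities and guarantees a selection probability, whereas we start from an arbitrary offline solution on one sample. Our Lemma~\ref{lem:key} and our averaging over batteries are modeled on Talagrand's inequalities for product spaces~\cite{talagrand} and on their proofs by sequential coupling~\cite{marton,dembo}. Etesami et al.~\cite{etesami} give an online form of concentration that needs repeated sampling access to the law. To our knowledge, no rejection ratio independent of the number and size of the budgets was previously available, even for known laws.

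\section{System Modeling}
\begin{table}[t]
\caption{Main notation.}
\centering
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$N$, $T$ & Numbers of devices and rounds\\
$\omega^t$, $\hat\omega^t$ & Live state and trace state of round $t$\\
$\pi\in\Pi$ & Control rule\\
$\bm d^t_\pi$, $\bm b$ & Demand vector and budget vector\\
$X$ & Rounds removed by the offline plan\\
$R$, $\OPT$ & Online and expected clairvoyant cancellations\\
$L$, $M_\ell$ & Number of virtual batteries, misses of battery $\ell$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{FL System}
Device $n\in[N]$ has a loss $F_n$ and a weight $w_n>0$, with $\sum_nw_n=1$. The server minimizes $F=\sum_nw_nF_n$ over rounds $t\in[T]$. The \emph{state} $\omega^t$ consists of the channel gains $h_n^t>0$ and the random seed used for sampling in round $t$.

\begin{assumption}[One trace]\label{as:trace}
The states $\omega^1,\dots,\omega^T$ are independent, with unknown laws $P_1,\dots,P_T$. Before training, the server has an independent sequence $\hat\omega^1,\dots,\hat\omega^T$ with the same joint law.
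\end{assumption}

The trace is a record of channel measurements from a comparable period, together with fresh seeds. It involves no training. Nothing is assumed about the laws $P_t$.

\subsection{Resource Control and Client Sampling}
A \emph{control rule} $\pi$ maps $(t,\omega^t)$ to a nonempty cohort $\mathcal K^t$, and to a weight $a_n^t\ge0$, a frequency $f_n^t$ and a power $p_n^t$ for each member. We put $a_n^t=0$ outside the cohort. The server has a finite family $\Pi$ of rules. The case of a single rule already contains the main difficulty. All maps are assumed measurable.

For example, the server may draw $K$ times from a channel-dependent distribution $\bm q^t$ and give each draw of device $n$ the weight $w_n/(Kq_n^t)$. The per-round decision of~\cite{gao}, with its queue values held fixed, is such a rule. Full participation is another.

Having seen $\omega^t$, the server either executes round $t$ or \emph{cancels} it. In an executed round, each member takes $E$ gradient steps of size $\eta$ from $\bm\theta^t$ and reaches $\bm\theta_n^{t,E}$. The server then sets
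\[
\bm\theta^{t+1}=\bm\theta^t+\sum_{n\in\mathcal K^t}a_n^t(\bm\theta_n^{t,E}-\bm\theta^t).
\]
A cancelled round uses no resources and leaves the model unchanged. Let $R$ be the number of cancelled rounds.

\subsection{Training Time and Energy Consumption}
We use the physical model of~\cite{gao} without the download time. Frequencies and powers lie in $[f_n^{\min},f_n^{\max}]$ and $[p_n^{\min},p_n^{\max}]$, whose endpoints are positive. Device $n$ needs $C_n>0$ CPU cycles per round. Its upload time, its energy and the latency of the round are
\begin{equation}\label{eq:phys}
u_n^t=\frac{\mu}{\ln(1+h_n^tp_n^t/N_0)},\qquad
\mathcal E_n^t=\kappa_n(f_n^t)^2+p_n^tu_n^t,\qquad
\mathcal T^t=\max_{n\in\mathcal K^t}\Big\{\frac{C_n}{f_n^t}+u_n^t\Big\}.
\end{equation}
Here $N_0$ is the noise power, $\kappa_n$ is a hardware constant, and $\mu$ is the update size in nats divided by the bandwidth of one device. Devices outside the cohort spend nothing. We keep the maximum in~\eqref{eq:phys} exactly.

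\section{Convergence Analysis}
We first show how cancellations affect learning. The next two assumptions are used only for this purpose.

\begin{assumption}[Smoothness and bounded gradients]\label{as:smooth}
Each $F_n$ is $\beta$-smooth, $\|\nabla F_n\|\le G$ everywhere, and $F\ge F^*$.
\end{assumption}

\begin{assumption}[Unbiased rules]\label{as:unbiased}
Under every rule in $\Pi$, we have $\E a_n^t=w_n$ and $\E(\sum_na_n^t)^2\le V$.
\end{assumption}

For $K$ draws from $\bm q^t$, this second moment equals $1-1/K+\E\sum_nw_n^2/(Kq_n^t)$. Up to scaling, the last term is the sampling penalty of~\cite{gao}.

\begin{theorem}[Convergence with cancelled rounds]\label{th:conv}
Under Assumptions~\ref{as:trace}--\ref{as:unbiased}, let the rule be chosen from the trace, and let rounds be cancelled in any causal way. With $\zeta=\eta E$,
\begin{equation}\label{eq:conv}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bm\theta^t)\|^2\le
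\frac{2(F(\bm\theta^1)-F^*)}{\zeta T}+\frac{\beta^2\zeta^2G^2}{2}+\beta\zeta G^2V+2G^2V\,\frac{\E R}{T}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:conv}.
\end{IEEEproof}

For $\zeta=T^{-1/2}$, the first three terms are $O(T^{-1/2})$. The last term accounts for the bias of cancelling rounds according to their cohorts, and it does not shrink with the step size. We therefore want $R/T$ to be as small as the budgets allow.

\section{Problem Formulation}
Let $\bm d_\pi^t(\omega^t)=(\mathcal T^t,\mathcal E_1^t,\dots,\mathcal E_N^t)$ be the \emph{demand} of round $t$ under rule $\pi$. Let $\bm b=(b_0,b_1,\dots,b_N)$ hold a total time budget and the energy budgets. A clairvoyant controller knows all states, including the seeds, and solves
\[
\textbf{P1:}\qquad \min_{\pi\in\Pi,\ X\subseteq[T]}\ |X|
\qquad\text{s.t.}\quad \sum_{t\notin X}\bm d_\pi^t(\omega^t)\le\bm b .
\]
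We write $\OPT$, or $\OPT(T)$, for the expected optimal value.

To minimize latency directly, we charge a time $\Gamma>0$ for each cancellation. The rule now specifies only the cohorts and weights, and the clairvoyant chooses every frequency and power:
\[
\textbf{P2:}\qquad \min_{\pi,\,X,\,\{f_n^t\},\,\{p_n^t\}}\ J=\sum_{t\notin X}\mathcal T^t+\Gamma|X|
\qquad\text{s.t.}\quad \sum_{t\notin X}\mathcal E_n^t\le b_n,\quad\forall n\in[N].
\]
We write $J^*$ for its optimal value.

An online policy must settle round $t$ irrevocably, using only the trace and $\omega^1,\dots,\omega^t$. One sample per round says little about any $P_t$. Moreover, when $N$ is large, many devices will have a total demand far from its mean, so concentration for each device is of no use.

\section{Trace-Based Online Control Policy}
Lemmas~\ref{lem:key} and~\ref{lem:lp} and Theorems~\ref{th:main} and~\ref{th:iid} do not use~\eqref{eq:phys}. They hold for arbitrary demand maps with entries in $[0,\infty]$ and any number of finite budgets.

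\subsection{The Virtual Battery Approach}
A \emph{plan} is a pair $(\pi,X)$ that is a function of the trace and is feasible for \textbf{P1} on the trace. It need not be optimal. A \emph{virtual battery} has one slot for each round. Each slot is empty or holds a demand vector, and the battery is \emph{feasible} if its contents sum to at most $\bm b$. A virtual queue records only past spending, while a virtual battery also holds reservations for future rounds.

\begin{algorithm}[t]
\caption{Trace Reservation Algorithm (TRA)}\label{alg}
\textbf{Input:} trace, budgets $\bm b$, integer $L\ge3$
\begin{algorithmic}[1]
\STATE Compute a plan $(\pi,X)$, and create $L$ empty batteries;
\FOR{each $t\notin X$, independently}
\STATE Draw a uniform ordered pair $(i_t,j_t)$ of distinct batteries;
\STATE Put $\bm d_\pi^t(\hat\omega^t)$ in slot $t$ of every battery except $i_t$;
\ENDFOR
\FOR{$t=1,\dots,T$}
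\STATE If $t\in X$, cancel the round and go to the next one;
\STATE Observe $\omega^t$, and empty slot $t$ of battery $j_t$;
\FOR{each battery $\ell\notin\{i_t,j_t\}$}
\IF{$\ell$ stays feasible when slot $t$ is replaced by $\bm d_\pi^t(\omega^t)$}
\STATE Make the replacement;
\ELSE
\STATE Record a \emph{miss}, and empty slot $t$ of $\ell$ with probability $1/(L-1)$;
\ENDIF
\ENDFOR
\STATE Execute the round under $\pi$ if no battery missed, and cancel it otherwise;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg}} states the policy. Let $M_\ell$ be the total number of misses of battery $\ell$, and put $\gamma=(L-1)/(L-2)$. All our upper bounds on cancellations follow from one inequality.

\begin{lemma}[Exchange inequality]\label{lem:key}
Under Assumption~\ref{as:trace}, for every way of computing the plan and every battery $\ell$,
\[
\E\big[L^{-|X|}\,\gamma^{M_\ell}\big]\le|\Pi| .
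\]
\end{lemma}
\begin{IEEEproof}
We compare the weighted law of the battery's contents with a product measure. The slots left empty at random hide the plan's deletions, at a price of a factor $L$ for each. Successful replacements preserve the comparison, because trace and live states are exchangeable. The random releases leave room for a factor $\gamma$ at each miss. Appendix~\ref{ap:key} gives the full proof.
\end{IEEEproof}

\subsection{Efficient Computation of the Plan}
With cohorts of at most $K$ devices, TRA needs $O(LK)$ operations per round besides evaluating the rule. An optimal plan solves an integer program. Threshold rounding gives a polynomial-time substitute.

\begin{lemma}\label{lem:lp}
For $\varepsilon>0$, one linear program per rule yields a plan for the budgets $(1+\varepsilon)\bm b$ with $\E|X|\le(1+1/\varepsilon)\OPT$.
\end{lemma}
\begin{IEEEproof}
Minimize $\sum_tx_t$ over $\bm x\in[0,1]^T$ subject to $\sum_t(1-x_t)\bm d_\pi^t(\hat\omega^t)\le\bm b$, fixing $x_t=1$ for infinite demands. Take the best rule and let $X=\{t:x_t>\varepsilon/(1+\varepsilon)\}$. Then $|X|\le(1+1/\varepsilon)\sum_tx_t$, and every other round has $1-x_t\ge1/(1+\varepsilon)$.
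\end{IEEEproof}

\subsection{Performance Analysis}
Put $H_L=L/\ln\gamma$. Since $\ln\gamma\ge1/(L-1)$, we have $H_L\le L(L-1)$.

\begin{theorem}[One trace suffices]\label{th:main}
Under Assumption~\ref{as:trace}, TRA has the following properties.
\begin{enumerate}
\item On every sample path, the executed rounds have total demand at most $\frac{L}{L-2}\bm b$.
\item $\E R\le(1+H_L\ln L)\,\E|X|+H_L\ln|\Pi|$.
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R\le(1+H_L\ln L)\,|X|+H_L\ln(|\Pi|/\delta).
\]
\end{enumerate}
In particular, let $\varepsilon\in(0,1]$, and take an optimal plan and $L=2+\lceil2/\varepsilon\rceil$. Then TRA stays within $(1+\varepsilon)\bm b$, and
\begin{equation}\label{eq:main}
\E R\le O(\varepsilon^{-2})\big(\ln(2/\varepsilon)\,\OPT+\ln|\Pi|\big),
\end{equation}
where the implied constant is universal.
\end{theorem}
\begin{IEEEproof}
Every battery is feasible at the start and stays feasible. At the end, the demand of each executed round is held by $L-2$ batteries. Adding the $L$ feasibility constraints proves the first claim.

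Let $\bar M=\frac1L\sum_\ell M_\ell$. A round outside $X$ is cancelled only after a miss, so $R\le|X|+L\bar M$. Lemma~\ref{lem:key} and convexity give
\[
\E\exp\big(\bar M\ln\gamma-|X|\ln L\big)\le|\Pi| .
\]
Jensen's inequality gives the second claim, and Markov's inequality gives the third. Finally, the trace has the law of the live states, so an optimal plan has $\E|X|=\OPT$.
\end{IEEEproof}

For a single rule, the bound is purely multiplicative. With $L=3$, the ratio is $1+3\log_23<6$. With Lemma~\ref{lem:lp}, the whole policy runs in polynomial time, stays within $(1+\varepsilon)^2\bm b$, and loses a further factor $1+1/\varepsilon$. The bound in the third claim can be evaluated before training starts; its probability is over both the trace and the run.

The bound~\eqref{eq:main} is informative when the clairvoyant cancels a small fraction of the rounds, which is the regime that~\eqref{eq:conv} calls for. It does not conflict with the lower bound of~\cite{awy}, where the optimum rejects a constant fraction of the requests.

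For identically distributed channels, the slack can be moved from the budgets to the horizon.

\begin{theorem}[No extra energy]\label{th:iid}
Let the states be i.i.d., and let $\Pi$ consist of one time-invariant rule. Let $\varepsilon\in(0,1)$, and suppose that the trace has length $T'\ge T/(1-\varepsilon)$. There is an online policy that stays within $\bm b$ on every sample path and satisfies
\[
\E R\le\Big(1+\frac4\varepsilon\ln\frac5\varepsilon\Big)\OPT(T')+\frac14 .
\]
\end{theorem}
\begin{IEEEproof}
Take an optimal plan for the trace, and put $L=\lceil4/\varepsilon\rceil$. Run only battery $1$ of TRA, with $T'$ slots. Call slot $t$ \emph{open} if $t\notin X$ and $1\notin\{i_t,j_t\}$. Process the slots in order, and present the next live round at each open slot. Execute that round unless the battery misses. If the open slots run out, cancel the remaining rounds. All executed rounds are held in one feasible battery, so the budgets are met.

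The open slots are determined independently of the live states. Give fresh independent states to all slots that receive no live round. This produces $T'$ i.i.d.\ states that are independent of the trace and of the pairs $(i_t,j_t)$. Hence Lemma~\ref{lem:key} applies, and Jensen's inequality gives $\E M_1\le(L-1)\ln L\cdot\OPT(T')$.

Draw pairs for the slots in $X$ as well, and let $Z$ count the slots with $1\in\{i_t,j_t\}$. It is binomial with mean $m=2T'/L\le\varepsilon T'/2$. At least $T'-|X|-Z$ slots are open, so $R\le M_1+|X|+(Z-2m)_+$. Finally, $(Z-2m)_+\le(Z-m)^2/(4m)$, whose mean is at most $1/4$.
\end{IEEEproof}

The proof of Lemma~\ref{lem:key} uses only that emptying a slot preserves feasibility. Theorem~\ref{th:iid} therefore holds for every downward-closed constraint on the multiset of executed states.

We now turn to \textbf{P2}. Let $\Lambda=1+\max_n\log_2(f_n^{\max}/f_n^{\min})$. In the experiments of~\cite{gao}, $\Lambda=2$.

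\begin{theorem}[Exact straggler latency]\label{th:latency}
Under Assumption~\ref{as:trace}, for every $\varepsilon\in(0,1]$ and $\Gamma>0$, there is an online policy under which each device $n$ spends at most $(1+\varepsilon)b_n$ on every sample path, and
\[
\E J\le O\Big(\varepsilon^{-2}\ln(2/\varepsilon)+\sqrt{\Lambda/\varepsilon}\Big)\big(\E J^*+\Gamma\ln|\Pi|\big).
\]
The implied constant is universal.
\end{theorem}
\begin{IEEEproof}
The policy solves \textbf{P2} once on the trace. It runs one copy of TRA for the minimum energies and one for each dyadic deadline. The form of~\eqref{eq:phys} bounds the sum of the energy costs of these copies. See Appendix~\ref{ap:latency}.
\end{IEEEproof}

\section{Lower Bounds}
Both results in this section concern i.i.d.\ channels, one rule and no time budget. We describe the instances by their energy demands. They arise in~\eqref{eq:phys} when the computing energy is small, the power range is wide and the rule fixes the upload time. The upload energy is then proportional to $1/h_n^t$, so any finite set of positive demands can be realized.

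\subsection{Impact of the Slack}
\begin{theorem}\label{th:slack}
There is a universal $c>0$ such that, for every sufficiently small $\varepsilon$, some instance with one uniformly sampled device per round has the following property. Every online policy that stays within $(1+\varepsilon)\bm b$, even one that knows the law, satisfies
\[
\E R\ge\frac{c}{\varepsilon\ln(1/\varepsilon)}\big(\OPT(T')+1\big),\qquad T'=\lceil T/(1-\varepsilon)\rceil .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:slack}.
\end{IEEEproof}

Thus Theorem~\ref{th:iid} is optimal up to a factor $O(\ln^2(1/\varepsilon))$. Since $\OPT(T)\le\OPT(T')$, no constant ratio is possible without slack. In the setting of Theorem~\ref{th:main}, the best ratio lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ up to logarithms. We leave its exact order open.

\subsection{Impact of the Trace}
\begin{theorem}\label{th:trace}
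For all $A\ge1$ and $\delta>0$, there are $N$, $T$, $\bm b$ and a finite family of laws such that $\OPT\le\delta T$ under each law. Yet every online policy that has no trace and stays within $A\bm b$ satisfies $\E R\ge64^{-A}T/5$ under one of these laws.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:trace}.
\end{IEEEproof}

The construction uses very many devices. It shows that a controller that starts without statistics, as virtual-queue methods do, cannot have a ratio independent of $N$.

The exponential dependence on $A$ is correct. Let $m=\lfloor A/3\rfloor$, and cancel the first $\lceil2^{-m}T\rceil$ rounds. Cover the rest by at most $m$ blocks, each no longer than its past. Run TRA with $L=3$ on each block, using past states as the trace. This stays within $3m\bm b$. An optimal solution restricts to a feasible one on each block, so $\E R\le\lceil2^{-m}T\rceil+6\,\OPT$.

\begin{thebibliography}{99}
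\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{gao} Z. Gao, Z. Zhang, Y. Zhang, T. Wang, Y. Gong, and Y. Guo, ``Online client scheduling and resource allocation for efficient federated edge learning,'' arXiv:2410.10833, 2024.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{xu} J. Xu and H. Wang, ``Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, 2021.
\bibitem{perazzone} J. Perazzone, S. Wang, M. Ji, and K. S. Chan, ``Communication-efficient device scheduling for federated learning using stochastic optimization,'' in \emph{INFOCOM}, 2022.
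\bibitem{luo} B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, ``Tackling system and statistical heterogeneity for federated learning with adaptive client sampling,'' in \emph{INFOCOM}, 2022.
\bibitem{ad} S. Agrawal and N. R. Devanur, ``Fast algorithms for online stochastic convex programming,'' in \emph{SODA}, 2015.
\bibitem{krtv} T. Kesselheim, K. Radke, A. T\"onnis, and B. V\"ocking, ``Primal beats dual on online packing LPs in the random-order model,'' \emph{SIAM J. Comput.}, vol. 47, 2018.
\bibitem{awy} S. Agrawal, Z. Wang, and Y. Ye, ``A dynamic near-optimal algorithm for online linear programming,'' \emph{Oper. Res.}, vol. 62, 2014.
\bibitem{ghuge} R. Ghuge, S. Singla, and Y. Wang, ``Single-sample and robust online resource allocation,'' arXiv:2505.02963, 2025.
\bibitem{faw} M. Faw, S. Singla, and Y. Wang, ``Online allocation using few samples,'' arXiv:2609.17343, 2026.
\bibitem{feng} Y. Feng, J. Jiang, and Y. Wang, ``Non-stationary online resource allocation: Learning from a single sample,'' arXiv:2602.18114, 2026.
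\bibitem{rubinstein} A. Rubinstein, ``Beyond matroids: Secretary problem and prophet inequality with general constraints,'' in \emph{STOC}, 2016.
\bibitem{rs} A. Rubinstein and S. Singla, ``Secretary, prophet, and stochastic probing via big-decisions-first,'' arXiv:2604.00437, 2026.
\bibitem{blum} A. Blum, A. Kalai, and J. Kleinberg, ``Admission control to minimize rejections,'' in \emph{WADS}, 2001.
\bibitem{alon} N. Alon, Y. Azar, and S. Gutner, ``Admission control to minimize rejections and online set cover with repetitions,'' arXiv:0803.2842, 2008.
\bibitem{proxy} N. Ayyadevara, R. Dabas, A. Khan, and K. V. N. Sreenivas, ``Near-optimal algorithms for stochastic online bin packing,'' in \emph{ICALP}, 2022.
\bibitem{aminian} M. R. Aminian, R. Niazadeh, and P. Nuti, ``Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation,'' arXiv:2603.21532, 2026.
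\bibitem{talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\bibitem{marton} K. Marton, ``A measure concentration inequality for contracting Markov chains,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{dembo} A. Dembo, ``Information inequalities and concentration of measure,'' \emph{Ann. Probab.}, vol. 25, 1997.
\bibitem{etesami} O. Etesami, S. Mahloujifar, and M. Mahmoody, ``Computational concentration of measure: Optimal bounds, reductions, and more,'' in \emph{SODA}, 2020.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:conv}}\label{ap:conv}
Let $\E_t$ condition on the trace and on everything before $\omega^t$ is revealed. This fixes the rule and $\bm\theta^t$. Write $\nabla=\nabla F(\bm\theta^t)$. For every $n$, let $\bm g_n$ be the average of the $E$ gradients along its local path from $\bm\theta^t$. After $s$ steps, this path has moved by at most $s\eta G$. Hence
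\[
\|\bm g_n\|\le G,\qquad\|\bm g_n-\nabla F_n(\bm\theta^t)\|\le\beta\zeta G/2 .
\]
Put $\bm g=\sum_na_n^t\bm g_n$. Assumption~\ref{as:unbiased} gives $\|\E_t\bm g-\nabla\|\le\beta\zeta G/2$ and $\E_t\|\bm g\|^2\le G^2V$.

Let $\chi$ indicate that round $t$ is cancelled, so that $\bm\theta^{t+1}=\bm\theta^t-\zeta(1-\chi)\bm g$. By smoothness,
\[
F(\bm\theta^{t+1})\le F(\bm\theta^t)-\zeta\langle\nabla,\bm g\rangle+\zeta\chi\langle\nabla,\bm g\rangle+\tfrac12\beta\zeta^2\|\bm g\|^2 .
\]
The Cauchy--Schwarz inequality and $xy\le x^2/4+y^2$ give
\[
-\E_t\langle\nabla,\bm g\rangle\le-\tfrac34\|\nabla\|^2+\tfrac14\beta^2\zeta^2G^2,\qquad
\E_t[\chi\langle\nabla,\bm g\rangle]\le\tfrac14\|\nabla\|^2+G^2V\,\E_t\chi .
\]
Substitute these bounds, take expectations, sum over $t$ and divide by $\zeta T/2$. This gives~\eqref{eq:conv}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:key}}\label{ap:key}
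\subsection{Reduction to a Finite Model}
Generate the states as follows. For each $t$, independently draw $z_t^0,z_t^1\sim P_t$ and a fair bit $\sigma_t$. Set $\hat\omega^t=z_t^{\sigma_t}$ and $\omega^t=z_t^{1-\sigma_t}$. From now on, condition on all the $z_t^i$. The plan is then a function of $\bm\sigma$.

Fix a rule $\pi$, and let $\mathcal A$ be the event that the plan uses it. By summing over rules, it suffices to prove
\begin{equation}\label{eq:goal}
\E\big[\mathbf 1_{\mathcal A}L^{-|X|}\gamma^{M_\ell}\big]\le1 .
\end{equation}

A \emph{configuration} is a word $\bm c\in\{0,1,\varnothing\}^T$. Here $c_t=i$ means that slot $t$ holds $\bm d_\pi^t(z_t^i)$, and $c_t=\varnothing$ means that it is empty. We distinguish $0$ from $1$ even if the two demands coincide. On $\mathcal A$, let $\bm c^t$ be the configuration of battery $\ell$ after round $t$, and let $M^t$ count its misses so far. Define
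\[
\nu_t(\bm c)=\E\big[\mathbf 1_{\mathcal A}L^{-|X|}\gamma^{M^t}\mathbf 1\{\bm c^t=\bm c\}\big].
\]
The battery is always feasible, so $\nu_t$ vanishes on infeasible configurations.

Consider the following probability vectors on $(0,1,\varnothing)$:
\[
\rho^-=\frac{(L-1,\ L-1,\ 2)}{2L},\qquad \rho^+=\frac{(L-2,\ L-2,\ 4)}{2L}.
\]
We prove by induction on $t$ that
\begin{equation}\label{eq:dom}
\nu_t(\bm c)\le\prod_{s\le t}\rho^+(c_s)\prod_{s>t}\rho^-(c_s)\qquad\text{for all }\bm c .
\end{equation}
Summing~\eqref{eq:dom} over $\bm c$ at $t=T$ gives~\eqref{eq:goal}.

\subsection{Base Case}
Let $Z$ be the set of empty slots of $\bm c$. The event $\bm c^0=\bm c$ requires $\sigma_t=c_t$ for all $t\notin Z$, which has probability $2^{-(T-|Z|)}$. Fix such a $\bm\sigma$; it determines $X$ and $\mathcal A$. The event further requires that $X\subseteq Z$, that $i_t=\ell$ on $Z\setminus X$, and that $i_t\ne\ell$ outside $Z$. When $X\subseteq Z$, the last two conditions have probability
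\[
L^{-(|Z|-|X|)}(1-1/L)^{T-|Z|}.
\]
The weight $L^{-|X|}$ removes the dependence on $X$. Hence
\[
\nu_0(\bm c)\le L^{-|Z|}\Big(\frac{L-1}{2L}\Big)^{T-|Z|}=\prod_s\rho^-(c_s).
\]

\subsection{Induction Step}
Round $t$ changes only slot $t$, and an empty slot stays empty. Suppose that the slot holds $i\in\{0,1\}$. Then $\sigma_t=i$, so the live state is $z_t^{1-i}$. Given $\bm\sigma$ and the whole past of this battery, the event $j_t=\ell$ has probability $1/(L-1)$. Thus the transition probabilities, including that of a miss, depend only on the current configuration.

Fix the contents of all other slots. Say that $i\in\{0,1\}$ \emph{fits} if putting it in slot $t$ gives a feasible configuration. Measure mass in units of
\[
\frac1{2L}\prod_{s<t}\rho^+(c_s)\prod_{s>t}\rho^-(c_s).
\]
By induction, $\nu_{t-1}$ puts at most $L-1$ units on each value that fits, none on a value that does not fit, and at most $2$ units on $\varnothing$. The update from $\nu_{t-1}$ to $\nu_t$ is linear with nonnegative coefficients, so we may apply it to these upper bounds. There are three cases.

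\emph{Both values fit.} Each value sends $1$ unit to $\varnothing$ through the event $j_t=\ell$, and sends its other $L-2$ units to the opposite value. Each value ends with $L-2$ units, and $\varnothing$ ends with $2+1+1=4$.

\emph{Exactly one value fits.} It sends $1$ unit to $\varnothing$ through the event $j_t=\ell$. Its other $L-2$ units suffer a miss and are multiplied by $\gamma$, which makes $L-1$ units. Of these, $1$ unit goes to $\varnothing$ and $L-2$ units stay. The value ends with $L-2$ units, and $\varnothing$ again ends with $4$.

\emph{Neither value fits.} Only $\varnothing$ carries mass, and it keeps at most $2$ units.

In every case, the result is at most $(L-2,L-2,4)$ units. This proves~\eqref{eq:dom}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:latency}}\label{ap:latency}
\subsection{The Policy}
By~\eqref{eq:phys}, an upload that takes time $u$ costs $(N_0/h_n^t)g(u)$, where $g(u)=u(e^{\mu/u}-1)$. The function $g$ is decreasing and satisfies $g\ge\mu$. Let $\underline u_n^t$ and $\bar u_n^t$ be the upload times at maximum and minimum power. Call $\tau\in\{\Gamma2^{-j}:j\ge0\}$ a \emph{level}. For $n\in\mathcal K^t$, define
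\[
e_n^t=\kappa_n(f_n^{\min})^2+\frac{N_0}{h_n^t}g(\bar u_n^t),\qquad
e_n^t(\tau)=
\begin{cases}
\kappa_n(C_n/\tau)^2+\dfrac{N_0}{h_n^t}g(\tau),&\tau\ge\max\{C_n/f_n^{\max},\underline u_n^t\},\\
\infty,&\text{otherwise}.
\end{cases}
\]
Both quantities are zero outside the cohort. Any execution of the round costs device $n$ at least $e_n^t$. An execution with latency below $\tau$ costs it at least $e_n^t(\tau)$.

Solve \textbf{P2} on the trace, and let $\pi$ and $X_0$ be the chosen rule and cancelled set. Let $\hat J_t$ be the latency of round $t$ in this solution, with $\hat J_t=\Gamma$ on $X_0$. Then $\E\sum_t\hat J_t=\E J^*$. The pair $(\pi,X_0)$ is a plan for the demands $e_n^t$ and the budgets $b_1,\dots,b_N$. Likewise, $\pi$ and $X_\tau=\{t:\hat J_t\ge\tau\}$ form a plan for the demands $e_n^t(\tau)$.

Simulate a \emph{base copy} of TRA for the demands $e_n^t$, with $L=2+\lceil4/\varepsilon\rceil$. For each level, simulate a copy for the demands $e_n^t(\tau)$, with $L=3$. Every copy processes all rounds and ignores the other copies. We say that a copy \emph{accepts} a round if it would execute it. Levels below $\min_nC_n/f_n^{\max}$ accept nothing, so only finitely many copies have to be run.

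Let $\tau_t$ be the smallest level that accepts round $t$, and put $\tau_t=2\Gamma$ if there is none. Cancel the round if the base copy rejects it or no level accepts it. Otherwise, give each member of the cohort the computing time $\min\{s\tau_t,C_n/f_n^{\min}\}$ and the upload time $\min\{s\tau_t,\bar u_n^t\}$, where
\[
s=\max\big\{72/\varepsilon,\ \sqrt{12\Lambda/\varepsilon}\big\}.
\]
These times are attainable because $e_n^t(\tau_t)$ is finite and $s\ge1$.

\subsection{Latency}
Let $R_0$ and $R_\tau$ count the rejections of the copies. Theorem~\ref{th:main} gives
\[
\Gamma\,\E R_0\le O\big(\varepsilon^{-2}\ln(2/\varepsilon)\big)\big(\E J^*+\Gamma\ln|\Pi|\big),\qquad
\E R_\tau\le6\,\E|X_\tau|+5\ln|\Pi| .
\]
The levels below $\tau_t$ all reject round $t$, and they sum to $\tau_t$. The levels not exceeding $\hat J_t$ sum to at most $2\hat J_t$. Therefore
\[
\E\sum_t\tau_t\le\sum_\tau\tau\,\E R_\tau\le12\,\E J^*+10\,\Gamma\ln|\Pi| .
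\]
Since $J\le2s\sum_t\tau_t+\Gamma R_0$, the bound on $\E J$ follows.

\subsection{Energy}
Fix a device $n$. Over the executed rounds, the base energies $e_n^t$ sum to at most $(1+\varepsilon/2)b_n$. Over the rounds executed at level $\tau$, the demands $e_n^t(\tau)$ sum to at most $3b_n$. It remains to bound the energy in excess of $e_n^t$.

The computing excess at level $\tau$ is at most $e_n^t(\tau)/s^2$. It occurs only if $C_n/f_n^{\max}\le\tau<C_n/f_n^{\min}$, and this interval contains at most $\Lambda$ levels.

The upload excess is at most $(N_0/h_n^t)(g(s\tau)-\mu)$. Put $x=\mu/\tau$. Using $(e^y-1)/y\le e^y$, and then convexity with $s\ge2$, we get
\[
g(s\tau)-\mu\le\mu(e^{x/s}-1)\le\frac{2\mu}{s}(e^{x/2}-1)=\frac2s\cdot\frac{x}{e^{x/2}+1}\,g(\tau).
\]
The intervals $(x/2,x]$ of distinct levels are disjoint, so
\[
\sum_\tau\frac{x}{e^{x/2}+1}\le2\int_0^\infty\frac{dy}{e^{y/2}+1}=4\ln2<3 .
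\]
The total excess is thus at most $3b_n(\Lambda/s^2+6/s)\le\varepsilon b_n/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:slack}}\label{ap:slack}
\subsection{The Instance}
For an integer $m\ge2$, put $r=\lceil6\ln m\rceil\ge5$, $\lambda=m^2r$ and $y=\lambda+mr$. Choose the largest $m$ with $3\varepsilon\lambda\le m$. Then $m=\Theta(1/(\varepsilon\ln(1/\varepsilon)))$. Let $\psi(k)$ be the Poisson$(\lambda)$ mass function, let $\psi_0=\psi(y)$, and let $I=[y+2m,y+3m]$. We use three estimates.
\begin{enumerate}
\item By Stirling's formula, $\psi_0\ge\psi(\lambda)(1+1/m)^{-mr}\ge e^{-r-1}/\sqrt\lambda=m^{-O(1)}$.
\item Since $y+3m\le\lambda(1+2/m)$, each integer $k\in I$ has $\psi(k)\ge\psi_0(1+2/m)^{-3m}$. Hence $I$ has mass at least $e^{-6}m\psi_0$.
\item The Poisson$(\lambda+m)$ mass at $y$ is $\psi_0e^{-m}(1+m/\lambda)^y\le e\psi_0$. Beyond $y$, successive masses have ratio at most $(\lambda+m)/y$. The mass above $y$ is therefore at most $e\psi_0(mr+1)/(r-1)\le6m\psi_0$.
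\end{enumerate}

Every device has budget $3\lambda$. Each round involves one uniformly random device. With probability $\psi_0/(\lambda+\psi_0)$, the round is \emph{heavy} and has demand $3\lambda-y$. Otherwise it is \emph{light} and has demand $1$. Take $T=2\lfloor(\lambda+\psi_0)N/2\rfloor$, and let $N\to\infty$ with $m$ fixed. The heavy and light counts of a given device in disjoint periods converge to independent Poisson variables, and their second moments stay bounded. We compute the expected cancellations per device in this limit.

\subsection{The Clairvoyant}
Over $T'$ rounds, the light count has mean at most $\lambda+m$, and the heavy count has mean at most $2\psi_0$. Cancel the light rounds in excess of $3\lambda$. Cancel all heavy rounds, unless there is exactly one and the light count is at most $y$. This is feasible. By estimates 1 and 3, its expected cost is at most
\[
e^{-\Omega(\lambda)}+(2\psi_0)^2+2\psi_0\cdot6m\psi_0=O(m\psi_0^2).
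\]

\subsection{An Online Policy}
With probability at least $\psi_0/4$, the device has exactly one heavy round among the first $T/2$ rounds. Suppose that it does. Let $S'$ and $S''$ be its light counts in the two halves, which are independent Poisson$(\lambda/2)$ variables. The enlarged budget is at most $3\lambda+m$, so it covers the heavy round and at most $y+m$ light ones.

Either the policy cancels a round of this device in the first half, or it must cancel at least $m$ later whenever $S'+S''\in I$. Given the first half, its expected cost is therefore at least
\begin{equation}\label{eq:min}
\min\{1,\ m\Pr(S'+S''\in I\mid S')\}.
\end{equation}
If $S'\le(y+3m)/2$, the event $S'+S''\in I$ requires $S''\ge y/2=(1+1/m)\lambda/2$. By the Chernoff bound, this has probability at most $e^{-\lambda/(6m^2)}\le1/m$. For such $S'$, the minimum in~\eqref{eq:min} equals its second argument. By symmetry and estimate 2, the mean of~\eqref{eq:min} is at least
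\[
m\Pr(S'+S''\in I,\ S'\le S'')\ge\tfrac12e^{-6}m^2\psi_0 .
\]

The policy thus cancels $\Omega(m^2\psi_0^2)$ rounds per device, which is $\Omega(m)$ times the bound for the clairvoyant. Summing over devices and taking $N$ large proves the theorem, including the additive $1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:trace}}\label{ap:trace}
\subsection{The Instance}
Let $D=\lfloor2A\rfloor+1$, and fix an integer $k\ge\max\{2,2D/\delta\}$. For a large integer $r$, put $r_j=8^jr$ and $t_j=2kr_j$ for $j\in[D]$, and let $T=t_D$. All vectors lie in $\mathbb F_Q^{r_D}$, where $Q$ is a large prime. Below, $o(1)$ denotes a term that can be made arbitrarily small by choosing first $r$ and then $Q$ large.

We choose the law at random. Draw a uniform hidden word $z\in[k]^D$. For a word $u\in[k]^j$ with $1\le j\le D$, let $\ell(u)$ be the length of the longest common prefix of $u_1\cdots u_{j-1}$ and $z$. Independently for each $u$, draw a uniform subspace $U_u$ of dimension
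\[
\dim U_u=r_j\,2^{\ell(u)-j+1}.
\]
Given these choices, the rounds are i.i.d. A round has a uniform \emph{label} $y\in[k]^D$. For every word $u$ of length $j$ with $u_j=y_j$, it also carries an independent uniform vector $v_u\in U_u$. The policy may see all this information.

There is one device for each word $x\in[k]^D$ and each choice of linearly independent sets $I_1,\dots,I_D$ of vectors. Its budget is $2$, and its demand in a round is
\[
\sum_{j=1}^D\frac1{r_j}\mathbf 1\{y_j=x_j,\ v_{x_1\cdots x_j}\in I_j\}.
\]
The set of devices does not depend on the hidden choices. To make all demands positive, one may add a tiny amount to each demand and $T$ times that amount to each budget. This does not affect the argument.

Call a run \emph{generic} if, for every $u$, any at most $\dim U_u$ of the vectors drawn from $U_u$ are linearly independent. In particular, the vectors drawn from $U_u$ are then distinct. Under every law in the family, a run is generic with probability $1-o(1)$.

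\subsection{The Clairvoyant}
Cancel each round that has $y_j=z_j$ for some $j$. Consider a device whose word $x$ has a longest common prefix of length $\ell$ with $z$. The terms $j\le\ell$ contribute nothing to its load. In a generic run, a term $j>\ell$ contributes at most $\dim U_{x_1\cdots x_j}/r_j=2^{\ell-j+1}$. The load is therefore below $2$. Hence $\OPT\le(D/k+o(1))T\le\delta T$ under every law.

\subsection{An Online Policy}
Call a letter $i\in[k]$ \emph{$j$-thin} if, among the first $t_j$ rounds, the policy executes fewer than $r_j$ rounds with $y_j=i$. Suppose that the run is generic and that no $z_j$ is $j$-thin. The space $U_{z_1\cdots z_j}$ has dimension $r_j$, so the executed rounds contain a linearly independent set $I_j$ of $r_j$ vectors drawn from it. The device $(z,I_1,\dots,I_D)$ then has load at least $D>2A$, which is not allowed. Thus
\begin{equation}\label{eq:thin}
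\sum_{j=1}^D\Pr(z_j\text{ is $j$-thin})\ge1-o(1).
\end{equation}

Fix $j$. With probability $1-o(1)$, every letter occurs between $1.5r_j$ and $2.5r_j$ times in every label position during the first $t_j$ rounds. Condition on such labels and on $z_1\cdots z_{j-1}$.

The dimension of $U_u$ can depend on the rest of $z$ only if $|u|>j$ and $u$ begins with $z_1\cdots z_{j-1}$. In that case, it is at least $r_{|u|}2^{j-|u|}\ge4r_j$, while at most $2.5r_j$ vectors have been drawn from $U_u$. With probability $1-o(1)$, they are linearly independent. Given that they are, they form a uniform linearly independent tuple in $\mathbb F_Q^{r_D}$, whatever the dimension of $U_u$. Consequently, up to $o(1)$ in total variation, the first $t_j$ rounds are independent of the uniform letter $z_j$.

Each $j$-thin letter accounts for at least $r_j/2$ cancellations, so there are at most $2R/r_j$ such letters. It follows that
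\[
\Pr(z_j\text{ is $j$-thin})\le\frac{2\,\E R}{kr_j}+o(1)=\frac{4\,\E R}{t_j}+o(1).
\]
We have $\sum_j4/t_j\le32/(7t_1)$. Hence~\eqref{eq:thin} gives $\E R\ge(7/32-o(1))t_1\ge t_1/5$. Finally, $t_1=8^{1-D}T\ge64^{-A}T$. This bound holds on average over the family, and therefore under at least one of its laws. \hfill$\blacksquare$

\end{document}
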